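# When Interval Contraction Learns Unknown Control-Affine Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which inputs allow the interval contraction algorithm of Djeumou et al. to learn a system $\dot x=f(x)+G(x)u$ with $m$ inputs. The samples are noise-free, and the only side information consists of Lipschitz bounds and a loose prior bound $M$. The algorithm returns the smallest valid intervals on every trajectory if and only if the input set uses at most one actuator at a time, each in one direction. For finite input sets and Lipschitz bounds with slack, we determine the interval widths up to constants. They depend on where the inputs form an H-matrix, whereas the optimal widths depend only on linear spans. As a consequence, the widths stay proportional to $M$ forever under $\pm1$ inputs, and under any controller whose actuators stay above $1/(2m-1)$ of their maximal magnitudes. Under independent uniform inputs in $[-1,1]^m$, this stall lasts for $2^m m!$ samples, up to factors polynomial in $m$. Richer fixed shapes do not remove the obstruction. Under Gaussian or uniform inputs, every polyhedral template with polynomially many directions, chosen before the inputs are drawn, stalls for $m^{(1/2-o(1))m}$ samples with high probability.

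## I. Introduction

Suppose that a vehicle is damaged in flight and must relearn its dynamics from its current trajectory. Its controller applies a standard test signal, such as a binary sequence or a random dither. After $m+1$ affinely independent inputs at nearby states, the samples nearly determine the local values of $f$ and $G$. This paper asks whether the algorithm that processes the samples finds those values.

We study Algorithm 1 of Djeumou, Vinod, Goubault, Putot, and Topcu [1], on which `DaTaReach`, `DaTaControl`, and later methods [2]–[4] are built. It stores intervals for $f$ and $G$ at each sample. It then alternates between transporting them by Lipschitz continuity and contracting them with the measurement. The appendix of [1] asserts that the result is optimal given the data, and [2] repeats this in the algorithm's title. Both papers attribute wide intervals to a lack of diversity in the trajectory.

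We show that the intervals, although always valid, are generally not optimal, and that diversity does not suffice. Theorem 1 identifies the input sets on which the algorithm is always optimal. Theorem 2 gives the order of the widths for finite input sets. Theorems 3 and 4 turn this analysis into an exact threshold on actuator limits and a factorial waiting time under random excitation.

We then ask whether other fixed shapes, such as rotated boxes or octagons, can do better. For one input bounded below, a shift of the input removes the stall. For two or more inputs, every fixed shape is blind to small perturbations of almost every operating point (Theorem 5). For many inputs and Gaussian or uniform excitation, the number of directions in the shape or the number of samples must be exponential (Theorem 6).

**Related work.** For a directly sampled scalar Lipschitz function, the Lipschitz envelopes are optimal bounds [5]. Here each sample measures one combination of $m+1$ functions. The contraction step is an instance of `HC4-Revise` [6], which is optimal for one such equation. Single-actuator excitation is suggested in [2, Remark 1], without a necessity result or a restriction on signs.

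The closest mathematical result is the classical link between H-matrices and the interval Gauss–Seidel iteration for one square linear system [7, Ch. 4]. We treat many equations at different states, coupled by Lipschitz constraints. The sufficiency part of Theorem 1 uses the principle behind max-closed constraints [8], and Lemma 3 is related to results on product families of nonnegative matrices [9].

Finding consistent dynamics is also a Lipschitz selection problem. The methods of [10], [11] for such problems use convex sets whose shape adapts to the data, while our lower bounds concern the fixed templates of [12]. The proof of Theorem 6 combines the variational construction of cells with prescribed measure [13] with spherical isoperimetry [14]. The bound on polar sets that it uses is the spherical Blaschke–Santaló inequality [15].

All proofs are in Appendix A.

## II. Preliminaries and Problem Statement

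We index vectors in $\mathbb R^{m+1}$ by $0,\dots,m$, denote the standard basis by $e_0,\dots,e_m$, and write $\|\cdot\|$ for the Euclidean norm. For $u\in\mathbb R^m$, the *regressor* is $a(u)=(1,u)$.

### A. Intervals and Templates

A *template* is a set $T=\{t_1,\dots,t_K\}$ of nonzero, pairwise nonparallel vectors that span $\mathbb R^{m+1}$. The $T$-hull of a compact set $Z$ is
$$\operatorname{hull}_T(Z)=\Big\{\xi:\ \min_{z\in Z}t_k\cdot z\le t_k\cdot\xi\le\max_{z\in Z}t_k\cdot z\ \text{ for all }k\Big\}.$$
The *interval template* $\{e_0,\dots,e_m\}$ gives the bounding box. We write $w_l(Z)$ for the width of $Z$ in coordinate $l$.

### B. The Contraction Algorithm

The algorithm treats the rows of $f$ and $G$ separately. We fix one row and collect its entries in $\theta^\star=(\theta^\star_0,\dots,\theta^\star_m):\mathbb R^n\to\mathbb R^{m+1}$, where $\theta_0^\star$ is the drift. The samples $(x_i,\dot x_i,u_i)$, $i=1,\dots,N$, give
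$$\theta^\star(x_i)\in H_i=\{\xi:\ a(u_i)\cdot\xi=y_i\},$$
where $y_i$ is the corresponding component of $\dot x_i$.

**Side information 1** (Lipschitz and prior bounds). *Each $\theta_l^\star$ is $L_l$-Lipschitz for a known $L_l>0$. At a given point $x_0$, the value $\theta^\star(x_0)$ lies in $B_0=[-M,M]^{m+1}$.*

**Assumption 1** (Loose prior). *We have $\|\theta^\star(x_0)\|_\infty\le M/2$.*

Assumption 1 makes precise the requirement in [1] that $M$ be large, and it holds throughout. With $D=\prod_l[-L_l,L_l]$, sets $B_0,\dots,B_N$ define the enclosure
$$B(x)=\bigcap_{j=0}^N\big(B_j+\|x-x_j\|D\big).\tag{1}$$

> **Algorithm 1** (Contraction with a template $T$).
> 1. Set $B_i\leftarrow\mathbb R^{m+1}$ for $i=1,\dots,N$.
> 2. For $i=1,\dots,N$, set $B_i\leftarrow\operatorname{hull}_T(B(x_i)\cap H_i)$.
> 3. Repeat step 2, which we call a *sweep*, until no set changes.

For the interval template, this is Algorithm 1 of [1], by Lemma 1 there. The loop need not terminate, so we grant it infinitely many sweeps and denote the limit of (1) by $B^\infty(x)$. We use the interval template except where another is named.

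### C. Problem Statement

A function $\theta$ is *consistent* if it satisfies Side information 1 and $\theta(x_i)\in H_i$ for all $i$. As in the algorithm, the sampling times are not used. Let $E(x)$ be the bounding box of the values at $x$ of all consistent functions. It is the smallest valid box, and $E(x)\subseteq B^\infty(x)$.

**Problem 1** (Optimality). *For which input sets does $B^\infty$ always equal $E$, or approximate it within a constant factor?*

**Problem 2** (Learning). *Which inputs, and how many, make the enclosure bounded independently of $M$? How much can another template help?*

**Example 1** (Binary excitation). Let $n=m=1$, $f\equiv1$, and $G\equiv0$. Apply $u=1$ at the state $0$ and $u=-1$ at the state $\delta>0$. Subtracting the two measurements shows that every consistent function satisfies $|\theta_1(0)|\le(L_0+L_1)\delta/2$. Nevertheless, the interval for $G$ contains $[-M/2,M/2]$, and it still does after any number of further samples with $u=\pm1$. Lemma 1 explains why.

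## III. Over-Approximations by Interval Contraction

### A. Sets That the Algorithm Cannot Contract

**Definition 1** (Blocking). *A $T$-polytope is a set $P=\{\xi:|t_k\cdot\xi|\le h_k\text{ for all }k\}$ with $h_k\ge0$. It blocks an input $u$ if, for every $k$, some $\xi\in P$ satisfies $t_k\cdot\xi=h_k$ and $a(u)\cdot\xi=0$.*

**Lemma 1** (Stalling). *Let $T$ be any template, and let a $T$-polytope $P\ne\{0\}$ block $u_1,\dots,u_N$. Then, at every stage of Algorithm 1 and for every $x$,*
$$B(x)\supseteq\theta^\star(x)+\tau P,\qquad \tau=\frac{M}{2\max_{\xi\in P}\|\xi\|_\infty}.\tag{2}$$

The proof in Appendix A shows that (2) is an invariant of the loop. It holds wherever the samples lie, even if they all share one state.

The box $\prod_p[-r_p,r_p]$ blocks $u$ exactly when
$$|a_p(u)|\,r_p\le\sum_{q\ne p}|a_q(u)|\,r_q\qquad\text{for all }p.\tag{3}$$
We then call the vector $r\ge0$ *balanced* for $u$. In Example 1, $r=(1,1)$ is balanced for both inputs.

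To describe $B^\infty$ exactly, we let the box vary with the state. A *tube* is a box-valued map $C$ with three properties:

- its endpoints in coordinate $l$ are $L_l$-Lipschitz;
- $C(x_0)\subseteq B_0$;
- for $i\ge1$, both extreme faces of $C(x_i)$ in every coordinate meet $H_i$.

**Lemma 2** (Limit of the loop). *$B^\infty$ is a tube, and it contains every tube.*

**Definition 2** (Determination and domination). *A set $S$ of inputs determines the index $l$ if $e_l\in\operatorname{span}\{a(u):u\in S\}$. It dominates $l$ if there are an index set $J\ni l$, weights $r_p>0$, and inputs $u^p\in S$, for $p\in J$, such that each $a(u^p)$ vanishes outside $J$ and*
$$|a_p(u^p)|\,r_p>\sum_{q\in J\setminus\{p\}}|a_q(u^p)|\,r_q.\tag{4}$$

Condition (4) says that these regressors form an H-matrix on $J$. Such a matrix is invertible, so domination implies determination.

**Lemma 3** (Alternative). *A finite set $S$ fails to dominate $l$ if and only if some $r$ with $r_l>0$ is balanced for every input in $S$.*

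Appendix A proves Lemma 2 by monotonicity and Lemma 3 by a linear program.

### B. Inputs for Which the Intervals Are Optimal

We call $U\subseteq\mathbb R^m$ *one-sided* if each $u\in U$ has at most one nonzero entry and no entry takes both signs on $U$.

**Theorem 1** (Optimality). *If $U$ is one-sided, then $B^\infty=E$ for every trajectory with inputs in $U$. If $U$ is not one-sided, then for any bounds $L_l$ there is a scalar system with a two-sample trajectory, with inputs in $U$, such that $B^\infty\ne E$ for all sufficiently large $M$.*

The proof in Appendix A shows that, for one-sided inputs, two opposite corners of $B^\infty$ are themselves consistent functions. The theorem concerns the intervals for the entries of $f$ and $G$. Evaluating $f+Gu$ on those intervals may add further conservatism.

### C. Width of the Intervals

Let $S(x,\rho)=\{u_i:\|x_i-x\|\le\rho\}$. Let $\rho_l^{\rm det}(x)$ and $\rho_l^{\rm dom}(x)$ be the least radii at which $S(x,\rho)$ determines and dominates $l$, respectively, with value $\infty$ if there is none. Put $M_x=M+\|x-x_0\|$.

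**Theorem 2** (Widths). *Let $U$ be finite. There are constants $c,C>0$, depending only on $U$ and $L$, such that for every trajectory with inputs in $U$ and all $x,l$,*
$$c\min\{M_x,\rho_l^{\rm dom}(x)\}\le w_l(B^\infty(x))\le C\min\{M_x,\rho_l^{\rm dom}(x)\},$$
$$c\min\{M_x,\rho_l^{\rm det}(x)\}\le w_l(E(x))\le C\min\{M_x,\rho_l^{\rm det}(x)\}.$$
*The two lower bounds assume that each $\theta_p^\star$ is $L_p/2$-Lipschitz.*

Appendix A obtains the lower bounds from tent-shaped perturbations of $\theta^\star$. Theorem 2 completes the answer to Problem 1 for finite input sets.

**Corollary 1** (Bounded conservatism). *Let $U$ be finite, fix $L$, and consider systems whose entries are $L_p/2$-Lipschitz. A bound $w_l(B^\infty(x))\le\kappa\,w_l(E(x))$ holds uniformly over $l$, $x$, $M$, and all trajectories with inputs in $U$ if and only if every subset of $U$ dominates each index that it determines.*

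*For $m=1$, this holds exactly when $U$ contains no pair $\pm u$ with $u\neq0$. For $m\ge2$, it fails for every product set with at least two values per actuator.*

## IV. Consequences for Control and Excitation

### A. Actuator Limits

Let $\mathcal U=\mathcal U_1\times\dots\times\mathcal U_m$ with each $\mathcal U_l\subset\mathbb R$ compact. Denote the least and greatest magnitudes in $\mathcal U_l$ by $\alpha_l$ and $\beta_l>0$, and put
$$\gamma=\sum_{l=1}^m\frac{\alpha_l}{\alpha_l+\beta_l},\qquad r_0=1,\qquad r_l=\frac{2}{\alpha_l+\beta_l}.$$

**Theorem 3** (Actuator threshold). *If $\gamma\ge1/2$, then $r$ is balanced for every input in $\mathcal U$. Hence $w_l(B^\infty(x))\ge Mr_l/\|r\|_\infty$ for all $x$ and $l$, under every controller and for every $N$. If $\gamma<1/2$, then some $m+1$ inputs in $\mathcal U$ dominate every index.*

Appendix A verifies both claims with the same weights. When all ratios $\alpha_l/\beta_l$ are equal, the stall occurs exactly when that ratio is at least $1/(2m-1)$.

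**Remark 1.** The set $\mathcal B_i$ used by `DaTaControl` [1, Theorem 3] has $\Delta t$ times the drift interval as a summand. When $\gamma\ge1/2$, its width is at least $\Delta t\,M/\|r\|_\infty$ at every step. The width term in the suboptimality bound [1, Theorem 4] therefore does not vanish as data accumulate.

### B. Random Excitation

We call inputs in a box *$\eta$-dithered*, for $0<\eta\le1$, if each $u_i$ has a density at most $\eta^{-m}$ times the uniform density on the box. Independence is not required. This covers any feedback law to which fresh uniform noise of relative amplitude $\eta$ is added, provided the sum stays in the box.

**Theorem 4** (Waiting time for intervals). *Let the inputs lie in $[-1,1]^m$.*

*(a) If they are $\eta$-dithered, then $r=(\tfrac12,1,\dots,1)$ is balanced for all of them with probability at least*
$$1-\frac{(m+1)N}{(2\eta)^m\,m!}.$$
*In that event, every interval has width at least $M/2$.*

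*(b) If they are independent and uniform, then they dominate every index with probability at least $1-(m+1)\exp\big(-N/(2^mm!)\big)$. In that event, the widths are bounded independently of $M$.*

The proof in Appendix A computes the volumes of simplices. For comparison, $m+1$ independent uniform inputs determine every index almost surely.

### C. General Templates

For $m=1$ and inputs bounded below by $\bar u$, we may write $f+Gu=(f+G\bar u)+G(u-\bar u)$. The shifted inputs are one-sided. By Theorem 1, the algorithm is then optimal for the new drift with the Lipschitz bound $L_0+|\bar u|L_1$. The next result shows that no fixed change of coordinates or of template plays this role for $m\geq2$.

**Theorem 5** (Small perturbations). *Let $m\ge2$ and let $T$ be any template. For every $\bar u\in\mathbb R^m$ outside a finite union of lines, some $T$-polytope with nonempty interior blocks all inputs in a neighborhood of $\bar u$.*

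In high dimension, the obstruction extends to excitation of any amplitude.

**Theorem 6** (Waiting time for templates). *Let $m\ge2$ and let $T$ be any template with $K$ vectors. Suppose that either*

- *all inputs have the same nondegenerate Gaussian distribution, and $b=2$; or*
- *the inputs are $\eta$-dithered in a box with nonempty interior, and $b=\pi e/\eta^2$.*

*Then there is a $T$-polytope with nonempty interior, depending only on $T$ and on the Gaussian distribution or the box, that blocks $u_1,\dots,u_N$ with probability at least*
$$1-NK\sqrt{2(m+1)}\,\Big(\frac{b\ln K}{m}\Big)^{m/2}.\tag{5}$$
*Conversely, there is an absolute constant $C_0$ such that $N\ge C_0^m m^{m/2}$ independent standard Gaussian inputs dominate every index with probability tending to one as $m\to\infty$.*

The proof in Appendix A chooses the offsets $h_k$ so that all facets subtend the same solid angle. Isoperimetry then shows that a random hyperplane almost never misses a facet.

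By Lemma 1, the enclosure in the blocking event is proportional to $M$ in every direction. The proportionality constant depends on the polytope and may be small. Two cases of (5) are worth recording.

- For $K$ polynomial in $m$ and fixed $\eta,\varepsilon>0$, the probability tends to one when $N\le m^{(1/2-\varepsilon)m}$. Under standard Gaussian inputs, no such template improves on the exponent $1/2$ that intervals attain.
- For Gaussian or uniform inputs, the probability tends to one when $K\le e^{m/20}$ and $N\le e^{m/3}$.

## V. Comparison with Existing Approaches

### A. Quadrotor System

The planar quadrotor in [1] has two thrusts and hovers at about $6.13$ per rotor. Suppose that all recorded thrusts lie in $[3.1,9.2]$, roughly within $50\%$ of hover. Then $\gamma>1/2$, and Theorem 3 applies to each unknown row. The constraint set $[0,18.4]^2$ of [1] does permit learning, but only through inputs outside this band.

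The table gives the corresponding figures for more actuators. Its third column follows from Theorem 4(a) with uniform inputs.

| $m$ | Samples that determine all indices | Intervals stall with probability $\ge 1/2$ up to | Ratio $\alpha_l/\beta_l$ that forces a stall |
|---|---|---|---|
| 4 | 5 | 38 samples | $1/7$ |
| 6 | 7 | 3,291 samples | $1/11$ |
| 8 | 9 | 573,440 samples | $1/15$ |

### B. Templates Chosen from the Inputs

Theorems 5 and 6 fix the template before the inputs. Reversing that order removes the obstruction for finite input sets.

**Corollary 2** (Adapted template). *Let $U$ be finite and $T=\{e_0,\dots,e_m\}\cup\{a(u):u\in U\}$. For every trajectory with inputs in $U$, one sweep gives $w_l(B(x))\le C\min\{M_x,\rho_l^{\rm det}(x)\}$, where $C$ depends only on $U$ and $L$. If each $\theta_p^\star$ is $L_p/2$-Lipschitz, this is optimal up to a factor depending only on $U$ and $L$.*

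## VI. Conclusion

With noise-free samples and a loose prior, interval contraction is optimal on all trajectories exactly for one-sided input sets. Its ability to learn depends on diagonal dominance of the regressors, which common test signals provide rarely or never. In high dimension, fixed templates of subexponential size also need exponentially many Gaussian or uniform samples. The remedies are to excite one actuator at a time in a fixed direction, or to let the stored shapes depend on the inputs applied.

## Appendix A

### Proof of Lemma 1

We show by induction over the updates that $\theta^\star(x_j)+\tau P\subseteq B_j$ for all $j$. This holds initially by Assumption 1.

Whenever it holds, so does (2), because $\theta^\star(x)-\theta^\star(x_j)\in\|x-x_j\|D$. Hence $B(x_i)\cap H_i$ contains $\theta^\star(x_i)+\tau\big(P\cap a(u_i)^\perp\big)$. By blocking and symmetry, each $t_k$ attains both $h_k$ and $-h_k$ on $P\cap a(u_i)^\perp$. The updated $B_i$ therefore contains $\theta^\star(x_i)+\tau P$. ∎

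### Proof of Lemma 2

A tube $C$ satisfies $C(x)\subseteq C(x_j)+\|x-x_j\|D$. Thus, if $C(x_j)\subseteq B_j$ for all $j$, then $C(x)\subseteq B(x)$. The bounding box of $C(x_i)\cap H_i$ is $C(x_i)$, so each update preserves these inclusions. They hold initially, and hence $C\subseteq B^\infty$.

The boxes $B_i$ decrease and are compact after one sweep. They are nonempty because $\{\theta^\star\}$ is a tube. Their limits $B_i^\infty$ define $B^\infty$ through (1). Its endpoints are minima or maxima of $L_l$-Lipschitz functions, and $B^\infty(x_0)\subseteq B_0$.

Just after an update, $B_i\subseteq B_j+\|x_i-x_j\|D$ for all $j$, and every extreme face of $B_i$ meets $H_i$. Both properties pass to the limit, the second by compactness. The first gives $B^\infty(x_i)=B_i^\infty$, so $B^\infty$ is a tube. ∎

### Proof of Lemma 3

Suppose that $S$ dominates $l$, and let $\mu>0$ be the least difference between the two sides of (4). Suppose that $W\ge0$ satisfies
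$$|a_p(u^p)|W_p-\sum_{q\ne p}|a_q(u^p)|W_q\le\epsilon\qquad\text{for all }p\in J.\tag{6}$$
Choosing $p\in J$ to maximize $W_p/r_p$ gives $\mu W_p/r_p\le\epsilon$. Therefore
$$W_l\le\epsilon\,r_l/\mu.\tag{7}$$
With $\epsilon=0$, every vector balanced for $S$ vanishes at $l$.

Conversely, let $J$ be the set of indices at which all vectors balanced for $S$ vanish, and suppose that $l\in J$. Balanced vectors form a convex cone, so some balanced $r^+$ is positive at every index outside $J$. Let $S_J$ consist of the inputs in $S$ whose regressors vanish outside $J$.

We claim that no nonzero $r\ge0$ supported in $J$ is balanced for $S_J$. Otherwise, consider $r+sr^+$ for $s>0$. It is balanced for $S_J$. For $u\notin S_J$, inequality (3) holds at $p\notin J$, because $r$ only increases its right side. It holds at $p\in J$ for large $s$, because $\sum_{q\notin J}|a_q(u)|r_q^+>0$. Thus $r+sr^+$ is balanced for $S$ and nonzero on $J$, a contradiction.

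Now consider the polyhedron of all $r\in\mathbb R^J$, $r\geq0$, such that
$$|a_p(u)|r_p\le|a_p(u)|+\sum_{q\in J\setminus\{p\}}|a_q(u)|r_q\qquad(u\in S_J,\ p\in J).$$
It contains $0$. By the claim its recession cone is trivial, so it is compact. Let $r$ maximize $\sum_p r_p$ on it. Increasing $r_p$ only relaxes the constraints indexed by $q\ne p$. Hence, for each $p$, a constraint $(u^p,p)$ with $a_p(u^p)\ne0$ is tight. This gives $r_p\ge1$ and (4). ∎

### Proof of Theorem 1

*One-sided inputs.* Changing the signs of $u_l$ and $\theta_l$ together where needed, we may assume that all inputs are nonpositive. Each $H_i$ then has the form $\xi_0=y_i$ or $\xi_0=y_i+s\xi_l$ with $s>0$.

Let $\bar\theta(x)$ be the upper corner of $B^\infty(x)$. By Lemma 2, it satisfies Side information 1. If $H_i$ has the first form, then $\bar\theta_0(x_i)=y_i$. If it has the second, the upper faces in coordinates $0$ and $l$ both meet $H_i$. These two facts give, respectively,
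$$\bar\theta_0(x_i)\le y_i+s\bar\theta_l(x_i)\qquad\text{and}\qquad y_i+s\bar\theta_l(x_i)\le\bar\theta_0(x_i).$$
Thus $\bar\theta$ is consistent. So is the lower corner, and $B^\infty=E$.

*An input with two nonzero entries.* Let $a=a(u)$ have at least three nonzero entries. Take $n=1$ and
$$\theta^\star_0(x)=1+L_0x,\qquad \theta_j^\star(x)=\operatorname{sgn}(a_j)L_jx\quad(j\ge1).$$
Under the constant input $u$, the state moves from $x_1=0$ to $x_2=1$, and $y_2-y_1=\sum_j|a_j|L_j$. Every consistent $\theta$ must therefore satisfy $\theta_j(1)-\theta_j(0)=\operatorname{sgn}(a_j)L_j$ whenever $a_j\ne0$.

Let $l$ minimize $|a_l|$ among the nonzero entries. By the last identity, the $l$-th intervals of $E(0)$ and $E(1)$ have different centers.

Choose two further indices $p,q$ with nonzero entries, and define
$$C_l(x)=(M+L_l|x-x_0|)[-1,1],\qquad C_j(x)=\theta_j^\star(x)+\frac{3M|a_l|}{4|a_j|}[-1,1]\quad(j=p,q).$$
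Let $C_j=\{\theta_j^\star\}$ for all other $j$. For large $M$, we have $C(x_0)\subseteq B_0$.

At either sample, put $X_j=a_j(\xi_j-\theta_j^\star(x_i))/|a_l|$. The measurement reads $X_l+X_p+X_q=0$. Here $X_l$ ranges between $-M+O(1)$ and $M+O(1)$, while $X_p,X_q\in[-3M/4,3M/4]$. For large $M$, an extreme value of $X_l$ is matched by $X_p=X_q=-X_l/2$. An extreme value of $X_p$ or $X_q$ is matched by $X_l$ alone. Hence $C$ is a tube.

By Lemma 2 and (1), the $l$-th interval of $B^\infty$ equals $C_l$. It is centered at zero at both samples, so $B^\infty\ne E$.

*An actuator used with both signs.* In the remaining case, $U$ contains two inputs whose only nonzero entries, both in position $l$, are $s\alpha$ and $-s\beta$, where $s=\pm1$ and $\alpha\ge\beta>0$. Take $n=1$ and $\theta^\star\equiv e_0$. Apply these inputs at $x_1=0$ and $x_2=1$. Subtracting the measurements shows that consistent functions satisfy
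$$|\theta_l(0)|\le\frac{L_0+\beta L_l}{\alpha+\beta}.\tag{8}$$

If $\alpha=\beta$, then $\alpha e_0+e_l$ is balanced for both inputs. Lemma 1 gives an interval wider than (8) for large $M$.

If $\alpha>\beta$, put $\varrho=(L_0+\beta L_l)/(\alpha-\beta)$, and let $\chi(x)$ be $x$ clipped to $[0,1]$. Consider the boxes centered at $e_0$ with radii
$$r_0(x)=\alpha\varrho-L_0\chi(x),\qquad r_l(x)=\varrho+L_l\chi(x),$$
and zero radii otherwise. We have $r_0(0)=\alpha r_l(0)$ and $r_0(1)=\beta r_l(1)$, so these boxes form a tube for large $M$. The $l$-th interval of $B^\infty(0)$ thus contains $[-\varrho,\varrho]$, which is wider than (8). ∎

### Proof of Theorem 2

Put $\Lambda=\max_{u\in U}\sum_q|a_q(u)|L_q$. Since $U$ has finitely many subsets, every choice below that depends on a subset and an index can be bounded in terms of $U$ alone.

*Upper bounds.* By (1), both widths are at most $2(M+L_l\|x-x_0\|)$.

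Let $W(x)$ be the vector of widths of $B^\infty(x)$. Each $W_q$ is $2L_q$-Lipschitz. Subtracting points of $H_i$ that lie on opposite faces shows that $W(x_i)$ is balanced for $u_i$. If $S(x,\rho)$ dominates $l$, then $W(x)$ satisfies (6) with $\epsilon=2\Lambda\rho$, and (7) gives $W_l(x)\le C\rho$.

If $S(x,\rho)$ determines $l$, write $e_l=\sum_u\lambda_ua(u)$ over this set. The values $\xi,\xi'$ at $x$ of any two consistent functions satisfy
$$|a(u)\cdot(\xi-\xi')|\le2\Lambda\rho\qquad\text{for all }u\in S(x,\rho).\tag{9}$$
Hence $|\xi_l-\xi_l'|\le2\Lambda\rho\sum_u|\lambda_u|\le C\rho$.

*Lower bounds.* Let $\rho=\min\{M_x,\rho_l^{\rm dom}(x)\}$, which we may assume positive. The set $S=\{u_i:\|x_i-x\|<\rho\}$ does not dominate $l$. By Lemma 3, some $r$ with $r_l=1$ is balanced for $S$.

Choose $c>0$ with $c\|r\|_\infty\le\frac12\min\{1,L_0,\dots,L_m\}$, and put
$$\psi(x')=c\max\{0,\rho-\|x'-x\|\}.$$
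Consider the boxes centered at $\theta^\star(x')$ with radii $\psi(x')r$. Their endpoints are $L_p$-Lipschitz. Since $\psi(x_0)\le cM$, the box at $x_0$ lies in $B_0$. At each sample, the radii are balanced or zero. The boxes therefore form a tube, and $W_l(x)\ge2c\rho$.

For $E$, use $\rho_l^{\rm det}$ in place of $\rho_l^{\rm dom}$. Then some $\xi$ with $\xi_l=1$ is orthogonal to all regressors of $S$. With $\xi$ in place of $r$ in the choice of $c$, both $\theta^\star\pm\psi\xi$ are consistent. Hence $w_l(E(x))\ge2c\rho$. ∎

### Proof of Corollary 1

If the condition holds, then $\rho_l^{\rm dom}=\rho_l^{\rm det}$, and Theorem 2 gives the bound. Suppose instead that $S$ determines $l$ without dominating it. Take $n=1$ and $\theta^\star\equiv e_0$, and apply each input of $S$ at some state in $[0,1]$. As $M\to\infty$, Theorem 2 shows that $w_l(E(0))$ stays bounded while $w_l(B^\infty(0))$ diverges.

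Let $m=1$. Two inputs with $|u|<|u'|$ dominate both indices, with $r_1=1$ and $|u|<r_0<|u'|$. The set $\{0\}$ determines and dominates only the index $0$. A single nonzero input determines nothing. The only remaining sets are $\{u,-u\}$, which determine both indices and have the balanced vector $(|u|,1)$.

Let $m\ge2$. The product set contains two inputs that differ only in entry $1$ and have a nonzero entry $2$. They determine the index $1$. Dominating it would require $J\supseteq\{0,1,2\}$. This needs three distinct inputs, since an input satisfies (4) for at most one $p$. ∎

### Proof of Theorem 3

We have $\sum_{q\ge1}\alpha_qr_q=2\gamma$ and $\beta_lr_l=2-\alpha_lr_l$. If $\gamma\ge1/2$, these identities give
$$r_0\le\sum_{q\ge1}\alpha_qr_q,\qquad \beta_lr_l\le r_0+\sum_{q\ge1,\,q\ne l}\alpha_qr_q.$$
These imply (3) for every $u\in\mathcal U$, and Lemma 1 gives the widths.

If $\gamma<1/2$, all these inequalities are strictly reversed. Let $u^0$ have the least magnitude in every entry. Let $u^l$ agree with $u^0$ except for having magnitude $\beta_l$ in entry $l$. These inputs satisfy (4) with $J=\{0,\dots,m\}$. ∎

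### Proof of Theorem 4

For $r=(\frac12,1,\dots,1)$, inequality (3) fails at $p=0$ when $\sum_q|u_q|<\frac12$. It fails at $p\ge1$ when
$$(1-|u_p|)+\sum_{q\ge1,\,q\ne p}|u_q|<\tfrac12.$$
For a uniform input, each of these $m+1$ events says that a sum of $m$ independent uniform variables on $[0,1]$ is below $1/2$. Each therefore has probability $1/(2^mm!)$.

Part (a) follows from the density bound, a union bound, and Lemma 1. For part (b), each event fails to occur in $N$ trials with probability at most $\exp(-N/(2^mm!))$. If all of them occur, then (4) holds with $J=\{0,\dots,m\}$. Theorem 2, applied to the set of realized inputs, then bounds the widths independently of $M$. ∎

### Proof of Theorem 5

Exclude every $\bar u$ for which $\bar a=a(\bar u)$ lies in the span of two template vectors. The excluded set is contained in finitely many lines.

Let $\Pi$ be the orthogonal projection onto $\bar a^\perp$. The vectors $\Pi t_k$ are nonzero and pairwise nonparallel. Put $h_k=\|\Pi t_k\|>0$ and $z_k=\Pi t_k/h_k$. Then
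$$\bar a\cdot z_k=0,\qquad t_k\cdot z_k=h_k,\qquad |t_j\cdot z_k|<h_j\quad(j\ne k).$$

Choose $v_k$ with $t_k\cdot v_k=0$ and $\bar a\cdot v_k=1$. For $a$ near $\bar a$, the point
$$\xi=z_k-\frac{a\cdot z_k}{a\cdot v_k}\,v_k$$
satisfies $a\cdot\xi=0$ and $t_k\cdot\xi=h_k$. It also retains the strict inequalities, since it tends to $z_k$ as $a\to\bar a$. The polytope with offsets $h_k$ thus blocks all inputs near $\bar u$. ∎

### Proof of Theorem 6

An invertible affine change of the input acts on regressors by an invertible matrix $R$. Blocking is preserved by the substitutions $\xi\mapsto R^{\mathrm T}\xi$ and $t_k\mapsto R^{-1}t_k$. We may therefore assume that the Gaussian is standard or that the box is $[-1,1]^m$. Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^m\subset\mathbb R^{m+1}$.

*Step 1: facets of equal solid angle.* For $\lambda\in\mathbb R^K$, put
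$$\Psi(\lambda)=\int\max_k\big(\ln|t_k\cdot\omega|-\lambda_k\big)\,d\sigma(\omega)+\frac1K\sum_k\lambda_k.$$
This function is finite and continuous, and it is invariant under adding a constant to all $\lambda_k$. It is at least $\frac1K\sum_k\lambda_k-\min_k\lambda_k$ minus a constant. Hence it has a minimizer.

Because the $t_k$ are nonparallel, ties in the maximum have measure zero. By dominated convergence, $\partial\Psi/\partial\lambda_k$ equals $1/K$ minus the measure of the set on which the $k$-th term is largest. At the minimizer, each of these sets has measure $1/K$.

Let $P$ have offsets $h_k=e^{\lambda_k}>0$, and put $F_k=\{\xi\in P:t_k\cdot\xi=h_k\}$. The radial projection $A_k$ of $F_k$ onto $\mathbb S^m$ is one of the two antipodal halves of the $k$-th set. Thus $\sigma(A_k)=1/(2K)$.

*Step 2: a uniform hyperplane rarely misses a facet.* We use the spherical isoperimetric inequality [14]: among closed subsets of $\mathbb S^m$ of given measure, a cap minimizes the measure of every closed geodesic neighborhood.

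A cap of angular radius $\phi\le\pi/2$ has measure
$$\frac{\int_0^\phi\sin^{m-1}t\,dt}{2\int_0^{\pi/2}\sin^{m-1}s\,ds}\le\frac12\sin^m\phi.\tag{10}$$
To see the inequality, substitute $\sin t=\sin\phi\,\sin s$, for which $dt\le\sin\phi\,ds$. Choose $\phi$ so that the cap has measure $1/(2K)$. By (10),
$$\cos^2\phi\le1-K^{-2/m}\le\frac{2\ln K}{m}.$$

The unit vectors $a$ that are strictly negative on $F_k$ form the complement of the closed $\pi/2$-neighborhood of $A_k$. By isoperimetry, their measure is at most that of a cap of radius $\pi/2-\phi$. By (10), this is at most $\frac12\cos^m\phi$.

Since $F_k$ is convex, $a^\perp$ misses it only if $a$ is strictly positive or strictly negative on it. Therefore
$$\sigma\{a:\ a^\perp\text{ misses some }F_k\}\le K\Big(\frac{2\ln K}{m}\Big)^{m/2}.\tag{11}$$

*Step 3: change of measure.* Put $z=(m+1)/2$. If $a$ has law $\sigma$, then $u=(a_1,\dots,a_m)/a_0$ has density
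$$g(u)=\Gamma(z)\pi^{-z}(1+\|u\|^2)^{-z},$$
and $a^\perp=a(u)^\perp$. Stirling's bound $\Gamma(z)\ge\sqrt{2\pi/z}\,(z/e)^z$ gives
$$\frac1{g(u)}\le\sqrt{ez}\,(2\pi e)^{m/2}\Big(\frac{1+\|u\|^2}{m+1}\Big)^{z}.$$

On $[-1,1]^m$, the last factor is at most one. An $\eta$-dithered density is thus at most $\sqrt{ez}\,\big(\pi e/(2\eta^2)\big)^{m/2}g$.

The function $(1+\|u\|^2)^ze^{-\|u\|^2/2}$ is largest at $\|u\|^2=m$. The standard Gaussian density is thus at most $\sqrt{ez}\,g$.

Multiply (11) by the relevant factor, use $ez\le2(m+1)$, and sum over the $N$ inputs. This proves (5).

*Step 4: the converse.* Take $r=(\sqrt m,1,\dots,1)$. An input satisfies (4) at $p=0$ if all its entries have magnitude below $m^{-1/2}$. It satisfies (4) at $p\ge1$ if $|u_p|\ge2\sqrt m$ and all other entries have magnitude below $m^{-1/2}$.

For a standard Gaussian input, each of these $m+1$ events has probability at least $C_1^{-m}m^{-m/2}$, where $C_1$ is an absolute constant. With $C_0=2C_1$, all of them occur among the $N$ inputs with probability at least $1-(m+1)\exp(-2^m)$. ∎

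### Proof of Corollary 2

Since $a(u_i)\in T$, the first sweep gives $B_i\subseteq H_i$. By (1), any two points of $B(x)$ satisfy (9) and lie in $B_0+\|x-x_0\|D$. The upper bound follows as in the proof of Theorem 2, and the lower bound on $w_l(E(x))$ in that theorem gives optimality. ∎
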